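\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newenvironment{Remark}{\par\medskip\refstepcounter{Theorem}\noindent\textit{Remark \theTheorem.}}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}[1][Proof]{\par\textit{#1.}}{\hfill$\Box$\par\medskip}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Qb}{\overline{Q}}

\begin{document}

\begin{center}\Large\bf
The range of the least squares estimator\\
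in autoregressions with arbitrary initial values
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\centerline{\it Abstract}\bigskip

As the initial value of an autoregression of order $d$ varies, the least squares estimator sweeps out a random set. We show that this set converges almost surely to an explicit convex set whose dimension is the number of explosive roots. We also find the limit for each single initial value, and a spectral estimator that is consistent uniformly in the initial value.

\section{Introduction}

Let $(Z_n)_{n\geq1}$ be i.i.d.\ real random variables on $(\Omega,\F,P)$ with mean zero and variance $\sigma^2\in(0,\infty)$, and let $\theta\in\RR^d$ be arbitrary. Write $U_n=(Y_n,\ldots,Y_{n-d+1})^T$. For every $u\in\RR^d$ the recursion
\begin{equation}\label{AR}
Y_n=\theta_1Y_{n-1}+\cdots+\theta_dY_{n-d}+Z_n\,,\quad n\geq1\,,
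\end{equation}
has exactly one solution with $U_0=u$. The least squares estimator and the residual variance computed from this solution are
\[
\widehat\theta_n(u)=\Big(\sum_{k=1}^nU_{k-1}U_{k-1}^T\Big)^{-1}\sum_{k=1}^nU_{k-1}Y_k\,,\qquad
\widehat\sigma_n^2(u)=\frac1n\sum_{k=1}^n\big(Y_k-\widehat\theta_n(u)^TU_{k-1}\big)^2,
\]
where the inverse of a singular matrix is read as zero. We identify $t\in\RR^d$ with the polynomial $p_t(z)=z^d-t_1z^{d-1}-\cdots-t_d$. We write $p=p_\theta$, and $\widehat p_n(u)$ for the polynomial belonging to $\widehat\theta_n(u)$. If $l$ is monic of degree $j$ and $l(0)\neq0$, then
\[
l^\ast(z):=z^jl(1/z)/l(0)
\]
is the monic polynomial whose roots are the reciprocals of those of $l$.

For an initial value that does not anticipate the noise, Lai and Wei \cite{LW83} proved that $\widehat p_n\to p$ almost surely, wherever the roots of $p$ lie. (They allow martingale difference noise and assume a moment of order greater than two.) H\"ausler and Luschgy \cite{HL} treat the purely explosive case, in which all roots have modulus greater than one. There one particular anticipating initial value makes the solution stationary, and for it they show $\widehat p_n\to p^\ast$. So the initial value alone can change the limit. We ask what else it can do: \emph{which values can the estimator be made to approach by the choice of $u$?}

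Let $\PP_j$ be the space of real polynomials of degree at most $j$, with $\PP_{-1}=\{0\}$, and let $\M_j$ be the set of monic ones of degree $j$. The Euclidean norm of the coefficients of $a$ is denoted by $\|a\|$, and $\mu$ is the uniform distribution on the unit circle $\TT$. Factorize
\[
p=gq\,,\qquad q\in\M_r\,,\quad g\in\M_s\,,\quad r+s=d\,,
\]
where the roots of $q$ have modulus $>1$ and those of $g$ have modulus $\leq1$. Put
\begin{equation}\label{K}
\K:=\Big\{a\in\M_r:\ |a(z)|^2\leq\frac{a(0)}{q(0)}\,|q(z)|^2\ \text{ for all }z\in\TT\Big\}
\end{equation}
and $K(\theta):=\{t\in\RR^d:p_t\in g\K\}$. We will see that $K(\theta)$ is a compact convex set of dimension $r$. Our main result is that
\begin{equation}\label{main}
\big\{\widehat\theta_n(u):u\in\RR^d\big\}\rightarrow K(\theta)\quad\text{almost surely in the Hausdorff distance.}
\end{equation}
Thus $K(\theta)$ is exactly the set of limits that can be reached with initial values depending on the noise and on $n$. If the initial value depends on the noise but not on $n$, the estimator always converges. The possible limits are then the finitely many polynomials $gml^\ast$, where $q=ml$ is a factorization into monic real polynomials.

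\begin{Remark}
For $d=1$ and $|\theta|>1$, the set $K(\theta)$ is the closed interval with end points $1/\theta$ and $\theta$. Let $d=r=2$. The two sides of the inequality in \eqref{K} then differ by an affine function of $\operatorname{Re}z$, so only $z=\pm1$ matters. Hence $K(\theta)$ is the intersection of the two parabolic regions
\[
(1\mp t_1-t_2)^2\leq\frac{t_2}{\theta_2}\,(1\mp\theta_1-\theta_2)^2\,.
\]
For example, $Y_n=4Y_{n-2}+Z_n$ gives
\[
K(\theta)=\big\{t\in\RR^2:\ t_2>0,\ |t_1|+|1-t_2|\leq\tfrac32\sqrt{t_2}\,\big\}\,.
\]
The corners $(0,4)$, $(0,\frac14)$ and $(\pm\frac32,1)$ are the four limits $ml^\ast$. The sides are curved, so $K(\theta)$ is larger than the convex hull of the corners.
\end{Remark}

Apart from \cite{HL}, the closest work is that of Nielsen \cite{Nielsen} and of Phillips and Magdalinos \cite{PM}. They show that a forward looking stationary component makes least squares inconsistent in vector autoregressions having an explosive root of geometric multiplicity greater than one. The companion matrix of \eqref{AR} has no such root. The set of all solutions of an autoregressive equation is described in \cite{BFH}. For $d=1$, confidence intervals that are robust to the initial value are constructed in \cite{ALZ} for $-1<\theta\leq1$, while \cite{Blum} treats $|\theta|>1$ with dependent noise under the condition that the explosive component is almost surely nonzero. To our knowledge, neither the set $K(\theta)$ nor the partially reflected limits in \eqref{AR} have been identified before.

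Section~\ref{S2} solves a deterministic minimization problem, which produces $\K$. Section~\ref{S3} reduces least squares to this problem, uniformly in $u$ and without any condition on the roots. It also gives an estimator of $|p|^2/\sigma^2$ that no choice of $u$ can mislead. Section~\ref{S4} returns to the purely explosive case. It contains a stable central limit theorem for an arbitrary random initial value, and it shows that $K(\theta)$ also appears under a standard initial value if one conditions on the absence of an explosion.

\section{Features of the limiting criterion}\label{S2}

Let $S$ be the shift, $(Sx)_k=x_{k+1}$, and let
\[
\X:=\{x\in\RR^\ZZ:q(S)x=0\}\,,\qquad [x]^2:=\sum_{k\leq0}x_k^2\,.
\]
The space $\X$ has dimension $r$, and the eigenvalues of $S$ on $\X$ are the roots of $q$. Hence $[\,\cdot\,]$ is a norm on $\X$, and for some $\rho\in(0,1)$
\begin{equation}\label{decay}
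|x_{-j}|\leq[S^{-j}x]\leq C\rho^j[x]\,,\quad x\in\X,\ j\geq0\,.
\end{equation}
Throughout, $C$ denotes finite constants depending only on $\theta$ and $\sigma$. The results of this section are trivial for $r=0$, where $\X=\{0\}$ and $\K=\{1\}$, so we assume $r\geq1$ in the proofs.

For $x\in\X$ consider the quadratic form
\[
\Phi_x(a):=\int|a/q|^2\,d\mu+[a(S)x]^2\,,\quad a\in\PP_r\,,
\]
and denote the associated bilinear form by $\Phi_x(\cdot,\cdot)$. We have $\|a\|^2\leq C\Phi_x(a)$. Therefore $\Phi_x$ has a unique minimizer $a_x$ on $\M_r$. It is characterized by $\Phi_x(f,a_x)=0$ for all $f\in\PP_{r-1}$, and it depends continuously on $x$. Since $1/q$ is analytic on the closed unit disc and $q(S)x=0$,
\begin{equation}\label{qorth}
\Phi_x(f,q)=\int f/q\,d\mu=f(0)/q(0)\,,\quad f\in\PP_r\,.
\end{equation}
Because $a_x-q\in\PP_{r-1}$, this gives
\begin{equation}\label{minvalue}
\Phi_x(a_x)=\Phi_x(a_x,q)=a_x(0)/q(0)\,,\qquad\Phi_x(a_x)\leq\Phi_x(q)=1\,.
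\end{equation}

It is convenient to encode $x\in\X$ by $\phi_x(z):=q(z)\sum_{j\geq0}x_{-j}z^j$. For $k\geq r$ the coefficient of $z^k$ in $\phi_x$ is $(q(S)x)_{-k}=0$. So $x\mapsto\phi_x$ is a linear injection of $\X$ into $\PP_{r-1}$, and hence a bijection. Parseval's identity and $\phi_{Sx}=z\phi_x+x_1q$ yield
\begin{equation}\label{phi}
[x]^2=\int|\phi_x/q|^2\,d\mu\,,\qquad\phi_{a(S)x}\equiv a\phi_x\,,
\end{equation}
where $\equiv$ means congruence modulo $q$.

The next lemma is the key to \eqref{main}. The identity in (a) is of the Christoffel--Darboux type known for nearly Toeplitz matrices (cf.\ \cite{FMKL}), and our proof of it borrows the wandering subspace argument of \cite{Halmos}. Part (b) shows that, generically, this identity is the only constraint on $a_x$.

\begin{Lemma}\label{key}
{\rm(a)} For every $x\in\X$, the polynomials $a=a_x$ and $b=\phi_{a(S)x}$ satisfy
\begin{equation}\label{pyth}
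|a|^2+|b|^2=\frac{a(0)}{q(0)}\,|q|^2\quad\text{on }\TT\,.
\end{equation}
{\rm(b)} If $a\in\M_r$ and $b\in\PP_{r-1}$ satisfy \eqref{pyth} and $a$ is coprime to $q$, then $a=a_x$ for some $x\in\X$.
\end{Lemma}

\begin{Proof}
Let $x\in\X$, $a\in\M_r$ and $b=\phi_{a(S)x}$. By \eqref{phi}, $a=a_x$ holds if and only if
\begin{equation}\label{normal}
\int\frac{f\overline a+h\overline b}{|q|^2}\,d\mu=0\quad\text{for all }f,h\in\PP_{r-1}\text{ with }h\equiv f\phi_x\,.
\end{equation}

(a) Fix $j\geq1$, and let $\alpha,\beta\in\PP_{j-1}$ be the Taylor polynomials of $a/q$ and $b/q$ at zero. Then
\[
a=\alpha q+z^jf\,,\qquad b=\beta q+z^jh\qquad\text{with }f,h\in\PP_{r-1}\,.
\]
We have $z^j(h-f\phi_x)\equiv b-a\phi_x\equiv0$. Since $q(0)\neq0$, it follows that $h\equiv f\phi_x$. Now
\[
\int z^{-j}\,\frac{|a|^2+|b|^2}{|q|^2}\,d\mu
=\int z^{-j}\big(\alpha\,\overline{(a/q)}+\beta\,\overline{(b/q)}\big)\,d\mu+\int\frac{f\overline a+h\overline b}{|q|^2}\,d\mu\,.
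\]
The first integral on the right vanishes because the Fourier series of its integrand contains only strictly negative powers of $z$. The second vanishes by \eqref{normal}. As $j\geq1$ was arbitrary, the real continuous function $(|a|^2+|b|^2)/|q|^2$ is constant on $\TT$. Its integral is $\Phi_x(a_x)$, so \eqref{minvalue} gives \eqref{pyth}.

(b) Since $a$ is invertible modulo $q$, there is $x\in\X$ with $a\phi_x\equiv b$, that is, $b=\phi_{a(S)x}$. We verify \eqref{normal}. For $f\in\PP_r$ put $\widetilde f(z)=z^rf(1/z)$, so that $\overline f=z^{-r}\widetilde f$ on $\TT$. By \eqref{pyth}, $a\widetilde a+b\widetilde b$ is a constant multiple of $q\widetilde q$. Hence $a(\widetilde a+\phi_x\widetilde b)\equiv0$, and therefore $\widetilde a+\phi_x\widetilde b\equiv0$. For $f,h$ as in \eqref{normal} we get $f\widetilde a+h\widetilde b=qe$ with a polynomial $e$, and $e\in\PP_{r-1}$ by comparison of degrees. The integrand in \eqref{normal} thus equals $e/\widetilde q$. The polynomial $\widetilde q$ has degree $r$ and all its roots lie in the open unit disc. So $e/\widetilde q$ is analytic for $|z|\geq1$ and vanishes at infinity, and its integral is zero.
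\end{Proof}

We will use the real form of the Fej\'er--Riesz theorem: a nonnegative cosine polynomial of degree at most $j$ equals $|b|^2$ on $\TT$ for some $b\in\PP_j$.

\begin{Proposition}\label{body}
The set $\K$ is compact and convex, has nonempty interior in $\M_r$, and is the closure of $\{a_x:x\in\X\}$.
\end{Proposition}

\begin{Proof}
For fixed $z$, the left side of the inequality in \eqref{K} is convex in $a$ and the right side is linear. So $\K$ is closed and convex. Integration gives $\|a\|^2\leq C|a(0)|\leq C\|a\|$ on $\K$, so $\K$ is bounded.

For small $\varepsilon>0$ write $|q|^2-\varepsilon=|f|^2$ on $\TT$ with $f\in\PP_r$, and let $f_r$ be the coefficient of $z^r$ in $f$. Comparing the Fourier coefficients of order $r$ gives $f_rf(0)=q(0)$. Then $a=f/f_r\in\M_r$ has $a(0)/q(0)=f_r^{-2}$ and satisfies the inequality in \eqref{K} strictly. Hence it is an interior point.

By Lemma~\ref{key}~(a), every $a_x$ lies in $\K$. Conversely, let $a\in\K$. In the nonnegative cosine polynomial $(a(0)/q(0))|q|^2-|a|^2$ the terms of order $r$ cancel. Therefore \eqref{pyth} holds with some $b\in\PP_{r-1}$. By Lemma~\ref{key}~(b), every element of $\K$ that is coprime to $q$ is of the form $a_x$.

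It remains to see that these elements are dense in $\K$. We have $q^\ast\in\K$, because $q^\ast(0)=1/q(0)$ and $|q^\ast|=|q|/|q(0)|$ on $\TT$. Moreover, $q^\ast$ vanishes at no root of $q$. So for $a\in\K$ the polynomial $(1-\varepsilon)a+\varepsilon q^\ast\in\K$ is coprime to $q$ for all but finitely many $\varepsilon\in[0,1]$.
\end{Proof}

The \emph{minimal polynomial} of $x\in\X$ is the monic generator $m$ of the ideal of real polynomials $a$ with $a(S)x=0$. It divides $q$, and its roots are the explosive roots that are actually present in $x$. Every monic real divisor $m$ of $q$ occurs: by \eqref{phi} it suffices to take $\phi_x\equiv q/m$.

\begin{Lemma}\label{flip}
Let $x\in\X$ have minimal polynomial $m$, let $l=q/m$, and put $x^{(n)}=S^nx/(\sigma\sqrt n)$. Then $a_{x^{(n)}}\to ml^\ast$ as $n\to\infty$.
\end{Lemma}

\begin{Proof}
Let $j=\deg l$ and $f\in\M_j$. On $\TT$ we have $|mf/q|=|z^jf(1/z)/l(z)|$. The function inside the last modulus is analytic on the closed unit disc and equals $1/l(0)$ at zero. Hence
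\begin{equation}\label{szego}
\int|mf/q|^2\,d\mu\geq l(0)^{-2}\,,
\end{equation}
with equality if and only if this function is constant, that is, $f=l^\ast$.

Write $a_n=a_{x^{(n)}}$. Then $\Phi_{x^{(n)}}(a_n)\leq\Phi_{x^{(n)}}(ml^\ast)=l(0)^{-2}$. So $(a_n)$ is bounded, and \eqref{decay} gives
\[
[a_n(S)x]\leq C\sqrt n\,\rho^n\,[a_n(S)x^{(n)}]\to0\,.
\]
Every accumulation point $a$ of $(a_n)$ is therefore divisible by $m$ and satisfies $\int|a/q|^2d\mu\leq l(0)^{-2}$. The equality case of \eqref{szego} gives $a=ml^\ast$.
\end{Proof}

\section{Strong laws via a uniform comparison of quadratic forms}\label{S3}

Put $y_k=Y_{k-d}$ for $k\geq1$, so that \eqref{AR} reads $p(S)y=Z$. For sequences let $\langle v,w\rangle_n=\sum_{k=1}^nv_kw_k$ and $\|v\|_n^2=\langle v,v\rangle_n$. We often suppress the dependence on $u$. The least squares criterion is
\[
Q_n(f):=\frac1n\|f(S)y\|_n^2\,,\quad f\in\PP_d\,.
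\]
If $Q_n$ is positive definite, then $\widehat p_n$ is its minimizer on $\M_d$ and $\widehat\sigma_n^2=Q_n(\widehat p_n)$.

Expand $1/q(z)=\sum_{j\geq0}\psi_jz^j$ and set $V_k:=\sum_{j\geq0}\psi_jZ_{k+j}$. The sequence $V$ is stationary and ergodic with $q(S)V=Z$. Up to a shift of the index, it is the solution studied in \cite{HL} for the polynomial $q$. Since $g(S)y$ solves the same equation,
\[
g(S)y=V+\xi\quad\text{on }\NN\qquad\text{for a unique }\xi=\xi(u)\in\X\,.
\]
The map $u\mapsto\xi(u)$ is affine. It is onto $\X$, because $g$ is monic and so the first $r$ terms of $g(S)y$ can be given arbitrary values by the choice of $y_1,\ldots,y_d$. Let $m_u$ be the minimal polynomial of $\xi(u)$, and put
\[
l_u:=q/m_u\,,\qquad\xi^{(n)}(u):=S^n\xi(u)/(\sigma\sqrt n)\,.
\]

\begin{Theorem}\label{T1}
Let $\theta\in\RR^d$. Outside a single $P$-null set the following statements hold as $n\to\infty$.
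\smallskip

\noindent{\rm(a)} With $a_{n,u}:=a_{\xi^{(n)}(u)}$,
\[
\sup_{u\in\RR^d}\|\widehat p_n(u)-g\,a_{n,u}\|\to0\,,\qquad
\sup_{u\in\RR^d}\Big|\widehat\sigma_n^2(u)-\sigma^2\,\frac{a_{n,u}(0)}{q(0)}\Big|\to0\,.
\]
{\rm(b)} The Hausdorff distance between $\{\widehat\theta_n(u):u\in\RR^d\}$ and $K(\theta)$ tends to zero.
\smallskip

\noindent{\rm(c)} For every $u\in\RR^d$,
\[
\widehat p_n(u)\to g\,m_u\,l_u^\ast\,,\qquad\widehat\sigma_n^2(u)\to\sigma^2/l_u(0)^2\,,
\]
and every monic real divisor of $q$ equals $m_u$ for some $u$.
\end{Theorem}

In particular, least squares is consistent uniformly in the initial value if and only if there is no explosive root. The stable and unit roots are recovered in every case.

We prepare the proof with some consequences of the ergodic theorem and two lemmas. Almost surely, uniformly in $f\in\PP_d$ with $\|f\|\leq1$,
\begin{equation}\label{erg}
\frac1n\|f(S)Z\|_n^2\to\sigma^2\|f\|^2\,,\qquad\frac1n\|f(S)V\|_n^2\to\sigma^2\int|f/q|^2\,d\mu\,.
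\end{equation}
The case $f=1$ implies
\begin{equation}\label{max}
\max_{k\leq n+d}\big(|Z_k|+|V_k|\big)=o(\sqrt n)\quad\text{almost surely.}
\end{equation}
From $p(S)f(S)y=f(S)Z$ we obtain $\|f(S)Z\|_{n-d}\leq C\|f(S)y\|_n$. Hence there is an almost surely finite $n_0>d$ such that
\begin{equation}\label{lower}
\|f\|^2\leq CQ_n(f)\quad\text{for all }n\geq n_0,\ u\in\RR^d,\ f\in\PP_d\,.
\end{equation}

The nonexplosive part of the process is $w:=q(S)y$, which satisfies $g(S)w=Z$. The random linear space
\[
\W:=\{\chi\in\RR^\NN:\ g(S)\chi=c(S)Z\text{ for some }c\in\PP_{s-1}\}
\]
does not depend on $u$ and contains $c(S)w$ for all $u$ and all $c\in\PP_{s-1}$. In part (b) of the next lemma we use the recursion for self-normalized sums of Lai and Wei \cite{LW82}. The initial value is absorbed by adding the homogeneous solutions as regressors, as in \cite{ALZ} for $d=1$.

\begin{Lemma}\label{nonexp}
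Almost surely, for every $j\geq0$ and uniformly in $\chi\in\W$, as $n\to\infty$,
\[
\text{\rm(a)}\quad|\chi_{n-j}|\leq o(1)\,\|\chi\|_n\,,\qquad\qquad
\text{\rm(b)}\quad|\langle\chi,S^jV\rangle_n|\leq o(\sqrt n)\,\|\chi\|_n\,.
\]
\end{Lemma}

\begin{Proof}
For $s=0$ we have $\W=\{0\}$, so let $s\geq1$. If $g(S)\chi=c(S)Z$, then $\|c(S)Z\|_{n-d}\leq C\|\chi\|_n$. After enlarging $n_0$, \eqref{erg} therefore gives
\begin{equation}\label{csmall}
\|c\|\leq C\|\chi\|_n/\sqrt n\,,\quad n\geq n_0\,.
\end{equation}

(a) Fix an outcome for which \eqref{max} and \eqref{csmall} hold, and suppose the assertion fails. Then there are $\varepsilon>0$, $n_i\to\infty$ and $\chi^i\in\W$ with $\|\chi^i\|_{n_i}\leq1$ and $|\chi^i_{n_i-j}|\geq\varepsilon$. Along a subsequence, $\zeta_k=\lim_i\chi^i_{n_i+k}$ exists for all $k\leq0$. We have $\sum_{k\leq0}\zeta_k^2\leq1$ and $\zeta_{-j}\neq0$. By \eqref{max} and \eqref{csmall}, $(g(S)\zeta)_k=0$ for $k\leq-s$.

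If a complex sequence on a left half-line is annihilated by $S-\lambda$ with $|\lambda|\leq1$, its modulus is nonincreasing. If it also tends to zero at $-\infty$, it vanishes. Applying this to the linear factors of $g$ one after another, we find $\zeta=0$, a contradiction.

(b) Let $\F_k=\sigma(Z_1,\ldots,Z_k)$. Let $w^0$ solve $g(S)w^0=Z$ with $w^0_1=\cdots=w^0_s=0$, and let $h^1,\ldots,h^s$ be a nonrandom basis of the solutions of $g(S)h=0$ in $\RR^\NN$. The vector
\[
X_k:=(w^0_k,\ldots,w^0_{k+s-1},h^1_k,\ldots,h^s_k)^T
\]
is $\F_{k-1}$-measurable. Since the roots of $g$ have modulus at most one, $E\|X_k\|^2$ grows at most polynomially.

The elements of $\W$ are the sequences $\chi_k=\beta^TX_k$ with $\beta\in\RR^{2s}$, the first $s$ coordinates of $\beta$ being the coefficients of $c$. If $\|\chi\|_{n_0}=0$, then $c=0$ by \eqref{csmall}, and then $\beta=0$ because $n_0\geq s$. So $\beta\mapsto\|\chi\|_{n_0}$ is a norm, and there is an almost surely finite random $C_0$ with
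\begin{equation}\label{beta}
\|\beta\|\leq C_0\|\chi\|_n\,,\quad n\geq n_0\,.
\end{equation}

Fix $j\geq0$ and put
\[
G_n=I_{2s}+\sum_{k=1}^nX_kX_k^T\,,\qquad M_n=\sum_{k=1}^nX_kZ_{k+j}\,,\qquad R_n=M_n^TG_n^{-1}M_n\,.
\]
Using $G_n^{-1}\leq G_{n-1}^{-1}$ and $X_n^TG_n^{-1}X_n=1-\det G_{n-1}/\det G_n$, we get
\[
E(R_n|\F_{n+j-1})=M_{n-1}^TG_n^{-1}M_{n-1}+\sigma^2X_n^TG_n^{-1}X_n
\leq R_{n-1}+\sigma^2\log\frac{\det G_n}{\det G_{n-1}}\,.
\]
Thus $R_n-\sigma^2\log\det G_n$ is a supermartingale starting at zero. Optional stopping and Jensen's inequality yield
\[
P\Big(\max_{k\leq n}R_k\geq\sqrt n\Big)\leq\frac{\sigma^2E\log\det G_n}{\sqrt n}=O\Big(\frac{\log n}{\sqrt n}\Big)\,.
\]
The Borel--Cantelli lemma along $n=2^i$ gives $R_n=O(\sqrt n)$ almost surely. By the Cauchy--Schwarz inequality and \eqref{beta},
\[
\langle\chi,S^jZ\rangle_n^2=(\beta^TM_n)^2\leq R_n\big(\|\beta\|^2+\|\chi\|_n^2\big)\leq o(n)\,\|\chi\|_n^2\,.
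\]
This is (b) with $Z$ in place of $V$, for every $j\geq0$. Hence (b) holds for $V^J:=\sum_{i\leq J}\psi_iS^iZ$ and every $J$. By the ergodic theorem, $\|S^j(V-V^J)\|_n^2/n\to\sigma^2\sum_{i>J}\psi_i^2$ almost surely. Applying the Cauchy--Schwarz inequality to this remainder and letting $J\to\infty$ finishes the proof.
\end{Proof}

Since $g$ and $q$ are coprime, every $f\in\PP_d$ has a unique representation
\[
f=ga+qc\,,\qquad a\in\PP_r\,,\quad c\in\PP_{s-1}\,.
\]
The coefficient of $z^d$ in $f$ equals the coefficient of $z^r$ in $a$. Define
\[
\Qb_n(f):=\sigma^2\,\Phi_{\xi^{(n)}}(a)+\frac1n\|c(S)w\|_n^2\,.
\]

\begin{Lemma}\label{compare}
Almost surely there is a sequence $\varepsilon_n\to0$ such that, for all large $n$,
\[
|Q_n(f)-\Qb_n(f)|\leq\varepsilon_n\Qb_n(f)\quad\text{for all }u\in\RR^d\text{ and }f\in\PP_d\,.
\]
\end{Lemma}

\begin{Proof}
We have $f(S)y=a(S)V+x+\chi$ with $x=a(S)\xi\in\X$ and $\chi=c(S)w\in\W$, and
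\[
n\Qb_n(f)=n\sigma^2\int|a/q|^2\,d\mu+[S^nx]^2+\|\chi\|_n^2\,.
\]
All terms $o(1)$ below are uniform in $a\in\PP_r$, $x\in\X$ and $\chi\in\W$, hence in $u$ and $f$. By \eqref{erg} and \eqref{decay},
\[
\|a(S)V\|_n^2=(1+o(1))\,n\sigma^2\!\int|a/q|^2d\mu\,,\qquad
\|x\|_n^2=[S^nx]^2-[x]^2=(1+o(1))[S^nx]^2\,.
\]
For the mixed terms note that $|x_{n-j}|\leq C\rho^j[S^nx]$ for $j\geq0$. We obtain
\begin{align*}
|\langle a(S)V,x\rangle_n|&\leq C\|a\|\,[S^nx]\max_{k\leq n+d}|V_k|\leq o(1)\,\sqrt n\,\|a\|\,[S^nx]\,,\\
|\langle\chi,x\rangle_n|&\leq C[S^nx]\sum_{j=0}^{n-1}\rho^j|\chi_{n-j}|\leq o(1)\,[S^nx]\,\|\chi\|_n\,,\\
|\langle\chi,a(S)V\rangle_n|&\leq o(1)\,\sqrt n\,\|a\|\,\|\chi\|_n\,.
\end{align*}
The first line uses \eqref{max}, the second uses Lemma~\ref{nonexp}~(a) and dominated convergence, and the third uses Lemma~\ref{nonexp}~(b). Each of $n\|a\|^2$, $[S^nx]^2$ and $\|\chi\|_n^2$ is at most $Cn\Qb_n(f)$, and the assertion follows.
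\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{T1}]
(a) The form $\Qb_n$ attains its minimum on $\M_d$ at $\overline p_n=ga_{n,u}$. By \eqref{minvalue}, the minimum is $\sigma^2a_{n,u}(0)/q(0)\leq\sigma^2$. By Lemma~\ref{compare}, the minima of $Q_n$ and $\Qb_n$ differ by at most $\varepsilon_n\sigma^2$, which is the second assertion. Furthermore, $\overline p_n$ is $\Qb_n$-orthogonal to $\PP_{d-1}$, and $Q_n(\widehat p_n)\leq Q_n(\overline p_n)$. Hence
\[
\Qb_n(\widehat p_n-\overline p_n)=\Qb_n(\widehat p_n)-\Qb_n(\overline p_n)
\leq\Big(\frac{1+\varepsilon_n}{1-\varepsilon_n}-1\Big)\sigma^2\,.
\]
The first assertion now follows from \eqref{lower} and Lemma~\ref{compare}.

(b) For every $n$ the map $u\mapsto\xi^{(n)}(u)$ is onto $\X$. By Proposition~\ref{body}, $\{ga_{n,u}:u\in\RR^d\}$ is therefore a dense subset of $g\K$, and (a) applies.

(c) This follows from (a) and Lemma~\ref{flip}, because $(ml^\ast)(0)/q(0)=l(0)^{-2}$ if $q=ml$. Every divisor occurs because $u\mapsto\xi(u)$ is onto $\X$.
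\end{Proof}

\begin{Remark}
For i.i.d.\ noise, part (c) contains the consistency theorem of \cite{LW83}, with only a finite variance required. Indeed, fix $u$ and let $q=ml$ with $\deg l\geq1$. If $m(S)\xi(u)=0$, then $(m(S)V)_1=((mg)(S)y)_1$. The right side is determined by $u$, since $\deg(mg)<d$. The left side is a series in the $Z_k$ whose coefficients are the Taylor coefficients of $1/l$, infinitely many of which are nonzero. By L\'evy's theorem \cite{Levy}, a convergent series of independent terms has no atom if the product of the maximal atom sizes of the terms is zero. Hence $P(m_u=q)=1$ for each $u$. By Fubini's theorem, $\widehat\theta_n(U_0)\to\theta$ almost surely whenever $U_0$ is independent of the noise.
\end{Remark}

By Theorem~\ref{T1}~(a) and \eqref{pyth}, the fitted function $|\widehat p_n|^2/\widehat\sigma_n^2$ on $\TT$ can asymptotically fall short of $|p|^2/\sigma^2$ but cannot exceed it. We now show that the missing part can be recovered from the data. Put $\widetilde U_k=(Y_k,\ldots,Y_{k-d})^T$, $v_j(z)=(z^j,\ldots,z,1)^T$ and
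\[
\widehat D_n(u,z):=\overline{v_d(z)}^{\,T}\Big(\frac1n\sum_{k=1}^n\widetilde U_k\widetilde U_k^T\Big)^{-1}v_d(z)
-\overline{v_{d-1}(z)}^{\,T}\Big(\frac1n\sum_{k=0}^nU_kU_k^T\Big)^{-1}v_{d-1}(z)\,.
\]
Note that the second sum includes the last state $U_n$. The definition imitates Burg's relation \cite{Burg} between the Capon and the maximum entropy spectra of a stationary sequence. Here the two matrices may be far from Toeplitz matrices.

\begin{Theorem}\label{T2}
For every $\theta\in\RR^d$,
\[
\sup_{u\in\RR^d}\ \sup_{z\in\TT}\Big|\widehat D_n(u,z)-\frac{|p(z)|^2}{\sigma^2}\Big|\to0\quad\text{almost surely as }n\to\infty\,.
\]
\end{Theorem}

\begin{Proof}
Let $Q$ be a positive definite form on $\PP_j$ with matrix $H$ in the basis $z^j,\ldots,1$, and put $L(Q,z)=\overline{v_j(z)}^{\,T}H^{-1}v_j(z)$. Then $L$ is decreasing and homogeneous of degree $-1$ in $Q$. Moreover, $L(Q,z)=\sum_i|f_i(z)|^2$ for every $Q$-orthonormal basis $(f_i)$ of $\PP_j$. For $n\geq n_0$,
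\[
\widehat D_n(u,z)=L(Q_n,z)-L(Q_n',z)\,,
\]
where $Q_n'$ is the restriction of $\frac{n+1}{n}Q_{n+1}$ to $\PP_{d-1}$. By \eqref{lower}, both terms are bounded by $C$ on $\TT$. On $\PP_{d-1}$ define
\[
\Qb_n'(ga+qc):=\sigma^2\,\Phi_{\xi^{(n)}}(za)+\frac1n\|c(S)w\|_n^2\,,\quad a\in\PP_{r-1}\,,\ c\in\PP_{s-1}\,.
\]
We have $\xi^{(n+1)}=\sqrt{n/(n+1)}\,S\xi^{(n)}$ and $\Phi_{Sx}(a)=\Phi_x(za)$. Also, $\|\chi\|_{n+1}=(1+o(1))\|\chi\|_n$ uniformly on $\W$ by Lemma~\ref{nonexp}~(a). So Lemma~\ref{compare} gives $Q_n'=(1+o(1))\Qb_n'$ as well as $Q_n=(1+o(1))\Qb_n$, uniformly in $u$ and in the argument. Consequently,
\[
\widehat D_n(u,z)=L(\Qb_n,z)-L(\Qb_n',z)+o(1)\quad\text{uniformly in }u\in\RR^d\text{ and }z\in\TT\,.
\]

Choose $b_1,\ldots,b_r\in\PP_{r-1}$ such that the $zb_i$ are $\Phi_{\xi^{(n)}}$-orthonormal. By \eqref{qorth}, $q$ completes them to an orthonormal basis of $\PP_r$. Choose $c_1,\ldots,c_s\in\PP_{s-1}$ orthonormal for the form $\|c(S)w\|_n^2/n=Q_n(qc)$. Then
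\[
\{p/\sigma\}\cup\{zgb_i/\sigma\}_{i\leq r}\cup\{qc_k\}_{k\leq s}\qquad\text{and}\qquad\{gb_i/\sigma\}_{i\leq r}\cup\{qc_k\}_{k\leq s}
\]
are orthonormal bases for $\Qb_n$ and $\Qb_n'$, respectively. For $|z|=1$ this gives $L(\Qb_n,z)-L(\Qb_n',z)=|p(z)|^2/\sigma^2$.
\end{Proof}

\begin{Remark}
For Gaussian noise, $|p|^2/\sigma^2$ is all that can be estimated when the initial value is unrestricted. Suppose that $|p_\theta|/\sigma=|p_{\theta'}|/\sigma'$ on $\TT$. The roots on $\TT$ then form a common monic factor $p_1$ of both polynomials. Let $\eta$ be a centered stationary Gaussian sequence with spectral density $\sigma^2|p_1/p_\theta|^2$ with respect to $\mu$, and let $y$ solve $p_1(S)y=\eta$. Then $p_\theta(S)y$ and $p_{\theta'}(S)y$ are both i.i.d.\ centered Gaussian, with variances $\sigma^2$ and $\sigma'^2$. So the same process solves \eqref{AR} for both parameters.
\end{Remark}

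\section{Limit distributions in the purely explosive case}\label{S4}

In this section $g=1$ and $q=p$, so that $y=V+\xi$. Let $U_0$ be any $\RR^d$-valued random vector on $(\Omega,\F,P)$. Recall that $X_n\to X$ stably if $E(1_AF(X_n))\to E(1_AF(X))$ for all $A\in\F$ and all bounded Lipschitz functions $F$. The convergence is called mixing if $X$, which may be defined on an extension of the space, is independent of $\F$ (see \cite{HLbook}).

Let $p=ml$ with monic real factors and $j=\deg l$. Let $N_m$ be a centered Gaussian element of $\PP_{j-1}$, independent of $\F$, whose coefficient vector has as covariance matrix the inverse of
\[
\Big(\int z^{i-k}\,|l^\ast|^{-2}\,d\mu\Big)_{0\leq i,k<j}\,.
\]
For $j=0$ put $N_m=0$. The sequence $V':=m(S)V$ is the stationary solution of $l(S)V'=Z$. Let $\widehat l_n$ be its least squares polynomial, which minimizes $\|f(S)V'\|_n$ over $f\in\M_j$. In our notation, Proposition~3.3 of \cite{HL} states that
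\begin{equation}\label{HLclt}
\sqrt n\,(\widehat l_n-l^\ast)\to N_m\quad\text{in distribution.}
\end{equation}
We extend this to all initial values and to stable convergence.

\begin{Theorem}\label{T3}
As $n\to\infty$,
\[
\sqrt n\,\big(\widehat p_n(U_0)-m_{U_0}l_{U_0}^\ast\big)\to\sum_m1_{\{m_{U_0}=m\}}\,m\,N_m\quad\text{stably,}
\]
where the sum runs over the monic real divisors of $p$.
\end{Theorem}

The limit is mixed normal. The rank of its random covariance matrix is the number of reflected roots.
\medskip

\begin{Proof}
Fix $m$, with $l$, $j$, $V'$ and $\widehat l_n$ as above. It suffices to show that \eqref{HLclt} is mixing and that
\begin{equation}\label{oracle}
\sqrt n\,\big(\widehat p_n(U_0)-m\widehat l_n\big)1_{\{m_{U_0}=m\}}\to0\quad\text{in probability.}
\end{equation}

Fix $J$ and delete the first $J$ summands from $\|f(S)V'\|_n^2$. This changes the normal equations, divided by $n$, by $O(1/n)$. Their limiting matrix is nonsingular, so $\widehat l_n$ changes by $O(1/n)$ almost surely. The modified estimator is independent of $\F_J$. Hence
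\[
E\big(H\,F(\sqrt n(\widehat l_n-l^\ast))\big)\to E(H)\,E(F(N_m))
\]
for bounded Lipschitz $F$ and bounded $\F_J$-measurable $H$. By approximation in $\mathcal L^1(P)$ this extends to $H=P(A|\sigma(Z_k,k\geq1))$ with $A\in\F$. Since $\widehat l_n$ is a function of the noise, \eqref{HLclt} is mixing.

For \eqref{oracle} we work on $\{m_{U_0}=m\}$, where $m(S)y=V'$. Division with remainder gives
\[
\widehat p_n-m\widehat l_n=m\delta_n+\gamma_n\,,\qquad\delta_n\in\PP_{j-1}\,,\quad\gamma_n\in\PP_{d-j-1}\,.
\]
Put $x^n:=\widehat p_n(S)\xi=\gamma_n(S)\xi\in\X$. By Theorem~\ref{T1}~(c) and Lemma~\ref{compare}, both $\Phi_{\xi^{(n)}}(\widehat p_n)$ and $\int|\widehat p_n/p|^2d\mu$ tend to $l(0)^{-2}$. Their difference is $[S^nx^n]^2/(n\sigma^2)$, so
\[
[S^nx^n]=o(\sqrt n)\quad\text{almost surely.}
\]
By minimality of $m$, the map $\gamma\mapsto[\gamma(S)\xi]$ is a norm on $\PP_{d-j-1}$. Thus \eqref{decay} yields $\|\gamma_n\|=o(\sqrt n\rho^n)$ almost surely.

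By the two sets of normal equations, both $\widehat p_n(S)y$ and $\widehat l_n(S)V'$ are $\langle\cdot,\cdot\rangle_n$-orthogonal to $\delta_n(S)V'=(m\delta_n)(S)y$ for large $n$. The same then holds for their difference $\delta_n(S)V'+\gamma_n(S)V+x^n$. With \eqref{decay} we get
\[
\|\delta_n(S)V'\|_n^2\leq\|\delta_n(S)V'\|_n\,\|\gamma_n(S)V\|_n+C\|\delta_n\|\,[S^nx^n]\,A_n\,,
\]
where $A_n=\sum_{k=1}^{n+d}\rho^{n-k}|V'_k|$ is bounded in $\mathcal L^1(P)$. By \eqref{erg}, for large $n$ the norm $\|\delta_n(S)V'\|_n$ lies between two positive constant multiples of $\sqrt n\|\delta_n\|$, and $\|\gamma_n(S)V\|_n\leq C\sqrt n\|\gamma_n\|$. Therefore
\[
\sqrt n\,\|\delta_n\|\leq C\sqrt n\,\|\gamma_n\|+CA_n[S^nx^n]/\sqrt n\to0\quad\text{in probability,}
\]
which proves \eqref{oracle}.
\end{Proof}

Our last result shows that the whole of $K(\theta)$ is relevant even when the initial value is independent of the noise: it describes the effect of selecting paths that have not exploded. For $e\in\RR^d$ let $x(e)$ be the element $x$ of $\X$ with $(x_d,\ldots,x_1)^T=e$, and define $\Psi(e)\in\RR^d$ by $p_{\Psi(e)}=a_{x(e)}$. The map $\Psi$ is continuous, and by Proposition~\ref{body} its range is a dense subset of $K(\theta)$.

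\begin{Corollary}
Let $U_0$ be independent of $(Z_n)_{n\geq1}$ with a bounded, continuous and strictly positive density $f_0$, and let $R>0$. Then the conditional distribution of $\widehat\theta_n(U_0)$ given $\|U_n\|\leq R\sigma\sqrt n$ converges weakly to the image under $\Psi$ of the uniform distribution on $\{e\in\RR^d:\|e\|\leq R\}$.
\end{Corollary}

\begin{Proof}
For given noise, the map $u\mapsto U_n$ is affine and its determinant has modulus $|\theta_d|^n$. Let $u_n(e)$ be the initial value for which $U_n=\sigma\sqrt n\,e$. Since $U_n=(y_{n+d},\ldots,y_{n+1})^T$, \eqref{max} shows that $\xi^{(n)}(u_n(e))\to x(e)$ almost surely. Theorem~\ref{T1}~(a) gives $\widehat\theta_n(u_n(e))\to\Psi(e)$. Moreover, $\xi(u_n(e))\to0$ by \eqref{decay}, so that $u_n(e)\to U^\ast:=(V_d,\ldots,V_1)^T$. For bounded continuous $F$, a change of variables and dominated convergence yield
\begin{align*}
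&\frac{|\theta_d|^n}{(\sigma\sqrt n)^d}\,E\big(F(\widehat\theta_n(U_0))1_{\{\|U_n\|\leq R\sigma\sqrt n\}}\big)\\
&\qquad=\int_{\|e\|\leq R}E\big(F(\widehat\theta_n(u_n(e)))\,f_0(u_n(e))\big)\,de
\to E(f_0(U^\ast))\int_{\|e\|\leq R}F(\Psi(e))\,de\,.
\end{align*}
Dividing by the same relation for $F=1$ completes the proof.
\end{Proof}

\begin{Remark}
For $d=1$ one computes $(\theta^2-1)\,\Phi_{x(e)}(z-t)=1+t^2-2t/\theta+e^2(\theta-t)^2$, so that
\[
\Psi(e)=\frac{\theta^{-1}+e^2\theta}{1+e^2}\,.
\]
The estimator thus passes from $1/\theta$ to $\theta$ as $|Y_n|$ crosses the scale $\sigma\sqrt n$. For $d=1$ and Gaussian noise, a related phenomenon is the flat part of the large deviation rate function found by Bercu \cite{Bercu}.
\end{Remark}

\end{document}
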